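\documentclass[11pt]{amsart}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\usepackage[letterpaper,margin=3.3cm]{geometry}

\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rd}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Projectively invariant ensemble samplers and their maximality]{Beyond affine invariance: projectively invariant ensemble samplers and their maximality}
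\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Ensemble Markov chain Monte Carlo samplers can be made invariant under affine changes of variables. We determine exactly how far this invariance can be extended, in every dimension $d\ge2$. We first construct exact ensemble samplers, with and without derivatives, that are invariant under projective transformations. One of them uses $O(d)$ walkers and has integrated autocorrelation time $O(d^3)$ for every observable, on a class of targets that contains all log-concave distributions and all Student distributions with at least one degree of freedom. We then prove that no further extension is possible. Suppose a sampler makes a bounded number of evaluations of the density and its derivatives per iteration, and is invariant under the affine maps and a single non-projective map. Then on a typical target it never moves a walker to a new point, even if it is allowed to be biased. For exact samplers, the obstruction persists when invariance is replaced by the much weaker requirement that efficiency be uniform over reparametrizations.
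\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}
A Markov chain Monte Carlo (MCMC) sampler that commutes with a family of changes of variables performs, in each of the corresponding coordinate systems, as well as it does in the best one. Goodman and Weare \cite{GW} achieved this for affine maps by letting an ensemble of walkers generate each other's proposals. Their samplers need no linear preconditioning, which is a main reason for the popularity of the \texttt{emcee} package \cite{emcee}. Chen \cite{Chen} added the side move and affine invariant versions of Hamiltonian Monte Carlo (HMC), and showed that on Gaussian targets they scale with dimension like single chains.

Many difficulties in applications, such as curved ridges, funnels and heavy tails, come from \emph{nonlinear} changes of variables. At the level of densities there is a dynamics that is insensitive to all of them: the Fisher--Rao gradient flow commutes with every diffeomorphism \cite{CHHRS}. Its implementations, however, tend to be biased and to retain affine invariance at best. The paper \cite{Chen} ends with this observation and asks for samplers, exact or approximate, that have more invariance.

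We answer this question completely for $d\ge 2$. Affine invariance can be extended to the projective maps
\begin{equation}\label{eq:proj}
 \phi(x)=\frac{Ax+b}{c^Tx+e}\, ,
\end{equation}
without bias and without additional density evaluations. It cannot be extended to any other map.

\subsection{This work}
The classification is stated as Theorem \ref{thm:main}. It has a constructive half and an impossibility half.

\subsubsection{Samplers with projective invariance}
Projective maps can turn bounded targets into heavy-tailed ones. For example, $x\mapsto x/(1-\sum_ix_i)$ sends the uniform distribution on a simplex to the density proportional to $(1+\sum_iy_i)^{-(d+1)}$ on the positive orthant, which has no mean. Our samplers behave identically on these two targets.

The construction gives each walker $x$ the weight $\pi(x)^{1/(d+1)}$, where $\pi$ is the target density. It converts any affine invariant ensemble sampler, including those of \cite{Chen}, into a projectively invariant one. We also introduce a \emph{hull move} and prove that its autocorrelation time is $O(d^3)$ whenever $\pi^{-1/(d+1)}$ is convex. The constant is universal, and no smoothness, moment or conditioning assumption is made. On Cauchy targets, the projective walk move has autocorrelation time $O(d)$ for all observables. For the ordinary side and walk moves, the supremum over observables is infinite.

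\subsubsection{Impossibility of any further invariance}
Let $\phi$ be any smooth change of variables that is not projective. We show that a sampler invariant under both $\phi$ and the affine maps cannot move. The number of walkers is arbitrary, and the sampler may evaluate derivatives of any fixed order, exactly and at adaptively chosen points. It need not be reversible, unbiased or continuous in the target.

The reason is a lack of information, so giving up exact invariance does not help. For any algorithm, some compositions of $\phi^{\pm1}$ with affine maps hide a nearly Gaussian target so well that the algorithm cannot find any part of it away from the initial walkers.

\subsection{Related work on invariant samplers}
Besides \cite{GW,Chen}, affine invariant ensemble methods include covariance preconditioned Langevin dynamics \cite{ALDI}, whose geometric ergodicity was recently established by Tan and Chen \cite{TC}. Albert, Scheidegger and Kavetski \cite{ASK} study autocorrelation times of the stretch and differential evolution moves by simulation and a mean-field approximation. Particle methods related to the Fisher--Rao flow include birth--death dynamics \cite{LLN} and teleporting walkers \cite{LWZ}. Nonlinear geometry can also be treated by supplying a metric \cite{GC}, by learning a transport map \cite{PM}, or by a fixed transformation such as stereographic projection \cite{YLR}. We know of no earlier projectively invariant ensemble sampler, and of no earlier theorem that limits the invariance of ensemble samplers.

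Our lift to $d+1$ dimensions comes from the ratio-of-uniforms method \cite{KM,WGS} and is closely related to Ball's bodies in convex geometry \cite{Ball}. Karawatzki, Leydold and P\"otzelberger \cite{KLP} combined it with hit-and-run. What we add is its use to make an ensemble projectively invariant. Single-chain sampling of densities with a convex negative power was analyzed in \cite{CDV}. Our autocorrelation bound uses the isoperimetric method \cite{LS,ALPW}, the recent resolution of the Kannan--Lov\'asz--Simonovits (KLS) conjecture \cite{BKL,BK}, and a small-ball estimate of the type in \cite{Mourtada}.

It is a familiar phenomenon that the affine maps and one nonlinear map usually generate a very large group. It appears in the classification of Lie and Cartan \cite{SS}, in approximation by shears \cite{AL}, and in universal approximation by flows \cite{CLLS}. Comparing volume preserving maps with permutations of small cubes goes back to Lax \cite{Lax}. We prove the version we need directly. Approximation alone does not give an impossibility theorem, because an exact evaluation can distinguish targets that are arbitrarily close.

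\subsection{Organization}
Section \ref{sec:inv} defines the model and states the classification. Section \ref{sec:proj} constructs the samplers and gives their dimensional scaling. Section \ref{sec:rigid} presents the obstruction, and Section \ref{sec:disc} concludes. Pseudocode is in Appendix \ref{app:code}. The longer proofs are in Appendices \ref{app:tau} and \ref{app:rigid}.

\section{Invariance and Its Classification}\label{sec:inv}
Throughout, $d\ge2$ and $n=d+1$. In estimates, $C$ and $c$ denote positive universal constants.

\subsection{Samplers and invariance}
A \emph{target} is a Borel function $\pi\ge0$ on $\bR^d$ with finite positive integral. We use the same letter for the normalized distribution and write $D_\pi=\{\pi>0\}$. An ensemble is a tuple $\vx=(x_1,\dots,x_N)\in D_\pi^N$. A \emph{sampler} is an iteration
\[\vx(m+1)=R(\vx(m),\pi)\in D_\pi^N\, ,\]
where $R$ also depends on fresh random numbers. It is \emph{exact} if it preserves $\pi^N$.

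A \emph{query of order $k$} at $z\in\bR^d$ returns a symbol $\perp$ if $\pi(z)=0$. Otherwise it returns $\log\pi(z)$ and those derivatives of $\log\pi$ at $z$, up to order $k$, that exist. A sampler is \emph{finite} if, for some $Q$ and $k$, each iteration accesses $\pi$ only through at most $Q$ queries of order $k$. The query points and the new ensemble may be any Borel functions of the current ensemble, the random numbers and the preceding answers. All samplers in \cite{GW,Chen} are finite.

Let $\phi:U\to\phi(U)$ be a smooth diffeomorphism between open subsets of $\bR^d$. If $D_\pi\subset U$, the push-forward $\phi\#\pi$ equals $(\pi\circ\phi^{-1})\,|\det D\phi^{-1}|$ on $\phi(U)$ and vanishes elsewhere. Extending the definition in \cite{GW,Chen}, we call the sampler \emph{invariant under $\phi$} if
\begin{equation}\label{eq:inv}
 R(\phi(\vx),\phi\#\pi)=\phi(R(\vx,\pi))
\end{equation}
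for all such $\pi$ and all $\vx\in D_\pi^N$, when both sides use the same random numbers. Here $\phi$ acts on each walker. The sampler is \emph{invariant in law} if the two sides merely have the same distribution.

Let $\Gamma_\phi$ be the set of finite compositions of $\phi$, $\phi^{-1}$ and invertible affine maps, each with its natural open domain. In either sense, invariance under $\phi$ and the affine maps implies invariance under all of $\Gamma_\phi$.

We call $\phi$ \emph{projective} if it has the form \eqref{eq:proj} with $c^Tx+e>0$ on $U$. If $U$ is connected, the sign of the denominator is only a normalization.

\subsection{Evaluation criterion}
As in \cite{GW,Chen}, an exact sampler is evaluated at stationarity through the ensemble average $F(\vx)=\frac1N\sum_if(x_i)$ of a nonconstant observable $f\in L^2(\pi)$. Let $\rho(m;\pi,f)$ be the correlation of $F(\vx(0))$ and $F(\vx(m))$. The integrated autocorrelation time is
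\[\tau_e(\pi,f)=\limsup_{M\to\infty}\frac{\Var\big[\sum_{m=1}^MF(\vx(m))\big]}{M\Var F}\, .\]
For a reversible sampler, the spectral theorem and Jensen's inequality give
\begin{equation}\label{eq:jensen}
 \tau_e(\pi,f)\ge\frac{1+\rho(1;\pi,f)}{1-\rho(1;\pi,f)}\, .
\end{equation}
A sampler, exact or not, is \emph{frozen} on $\pi$ if, from almost every initial ensemble, every walker at every time almost surely occupies one of the $N$ initial positions.

\subsection{The classification}
\begin{theorem}\label{thm:main}
Let $d\ge2$, and let $\phi$ be a smooth diffeomorphism from a connected open subset of $\bR^d$ onto an open subset of $\bR^d$. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item The map $\phi$ is projective.
\item Some exact, derivative-free sampler with $16(d+1)$ walkers and at most one new density evaluation per walker and iteration is invariant under $\phi$ and the affine maps, and has $\tau_e(\pi,f)\le Cd^3$ for every log-concave $\pi$ and every observable $f$.
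\item Some finite sampler, exact or not, is invariant in law under $\phi$ and the affine maps, and is frozen on no log-concave target.
\item Some exact finite sampler, with no invariance assumed, has the following property. For every log-concave $\pi$ there are an observable $f$ and a lag $m$ such that
\[\sup_g\ \rho(m;\,g\#\pi,\,f\circ g^{-1})<1\, ,\]
where $g$ ranges over the elements of $\Gamma_\phi$ that are defined on $D_\pi$.
\end{enumerate}
\end{theorem}
The theorem is deduced in Section \ref{sec:mainproof} from the results of the next two sections.

\section{Projectively Invariant Samplers}\label{sec:proj}
\subsection{Lifting the walkers}
Projective maps act linearly on homogeneous coordinates. These coordinates are defined only up to scale, so they cannot be added. The target provides the missing scale. For $x\in D_\pi$, define
\[\hat x=\pi(x)^{1/n}\,(1,x)\in\bR^n\, .\]
Set $\|X\|_\pi=r$ if $X=r\hat x$ with $r>0$ and $x\in D_\pi$, and set $\|X\|_\pi=\infty$ otherwise. Writing $X=(X_0,X')$ and $p(X)=X'/X_0$, we have
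\begin{equation}\label{eq:gauge}
 \|X\|_\pi=X_0\,\pi(X'/X_0)^{-1/n}\qquad\text{for }X_0>0\, .
\end{equation}
The set $\{\|X\|_\pi\le1\}$ is the ratio-of-uniforms region of $\pi$. Fix $\Psi(r)=r$ or $\Psi(r)=r^2/2$, and define the \emph{lifted target}
\[\mu_\pi(X)\propto\exp\big(-\Psi(\|X\|_\pi)\big)\, .\]

Given an ensemble sampler $R$ on $\bR^n$, its \emph{projective version} on $\bR^d$ repeats three steps.
\begin{itemize}[leftmargin=2em]
\item Draw independent radii $r_i>0$ with density proportional to $r^de^{-\Psi(r)}$, and set $X_i=r_i\hat x_i$.
\item Apply one iteration of $R$ to $(X_1,\dots,X_N)$ with target $\mu_\pi$.
\item Return the points $p(X_i)$.
\end{itemize}

\begin{proposition}\label{prop:lift}
If $R$ is exact, or reversible, then so is its projective version. If $R$ is invariant under invertible linear maps, then its projective version is invariant under all projective maps.
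\end{proposition}
\begin{proof}
For $X=t(1,x)$ we have $\rd X=t^d\,\rd t\,\rd x$. Substituting $t=r\pi(x)^{1/n}$ gives
\begin{equation}\label{eq:polar}
 e^{-\Psi(\|X\|_\pi)}\,\rd X=r^de^{-\Psi(r)}\,\rd r\ \pi(x)\,\rd x\, .
\end{equation}
Thus the first step turns $\pi^N$ into $\mu_\pi^N$, and the third step turns $\mu_\pi^N$ into $\pi^N$. This proves exactness. If the lifted ensembles before and after $R$ form an exchangeable pair, so do their projections, which proves reversibility.

For $\phi$ as in \eqref{eq:proj}, let $L=\left(\begin{smallmatrix}e&c^T\\ b&A\end{smallmatrix}\right)$, scaled by a positive constant so that $|\det L|=1$. Then $|\det D\phi(x)|=(c^Tx+e)^{-n}$. The lift of $\phi(x)$ for the target $\phi\#\pi$ is therefore
\[\pi(x)^{1/n}(c^Tx+e)\,(1,\phi(x))=L\hat x\, .\]
It follows that $\|LX\|_{\phi\#\pi}=\|X\|_\pi$ for all $X$, and that $\mu_{\phi\#\pi}=L\#\mu_\pi$. With the same radii, the two lifted ensembles are related by $L$, and they remain so after $R$. Since $p(LX)=\phi(p(X))$, this gives \eqref{eq:inv}.
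\end{proof}
Multiplying $\pi$ by a constant rescales all lifts by a common factor, so the normalizing constant is not needed.

\subsection{Projective side, walk and Hamiltonian walk moves}\label{sec:moves}
We use the parallel structure of \cite{emcee,Chen}. The $N=2K$ walkers are split into two groups. In each iteration, the walkers of one group are updated independently, given the other group $S$. We select the moving group by a fair coin, which makes the iteration reversible.

Let $w_l=r_l\pi(x_l)^{1/n}$. The side move of \cite{Chen} has the projective version
\[w=w_i+\sigma\xi(w_j-w_k)\, ,\qquad y=\frac{w_ix_i+\sigma\xi(w_jx_j-w_kx_k)}{w}\, ,\]
where $x_j,x_k$ are distinct random members of $S$ and $\xi\sim\cN(0,1)$. The proposal $y$ is rejected if $w\le0$ or $\pi(y)=0$. Otherwise it replaces $x_i$ with probability
\[\min\big\{1,\exp\big(\Psi(r_i)-\Psi(w\,\pi(y)^{-1/n})\big)\big\}\, .\]
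When the three weights are equal, $y$ is the original side move proposal.

Let $B\in\bR^{n\times K}$ have columns $(X_j-\bar X)/\sqrt K$, where the $X_j$ are the lifted members of $S$ and $\bar X$ is their mean. The projective walk move proposes $X_i+\sigma B\xi$ with $\xi\sim\cN(0,I_K)$ and uses the same acceptance rule. For $\pi=e^{-V}$, the projective Hamiltonian walk move applies the Metropolized leapfrog scheme of \cite{Chen} to
\[\frac{\rd X}{\rd t}=Bv\, ,\qquad
\frac{\rd v}{\rd t}=-\Psi'(\|X\|_\pi)\,e^{V(x)/n}\,B^T\begin{pmatrix}1-x^T\nabla V(x)/n\\ \nabla V(x)/n\end{pmatrix},\qquad x=p(X)\, ,\]
with $v(0)\sim\cN(0,I_K)$. A trajectory is rejected if one of its leapfrog points leaves $\{\mu_\pi>0\}$. Each step needs $V$ and $\nabla V$ at one point.

\begin{remark}\label{rem:even}
One can also attach independent random signs to the radii and set $\|r\hat x\|_\pi=|r|$. Proposition \ref{prop:lift} holds for this \emph{even lift}, with the same proof. For the Cauchy target $\pi(x)=(1+|x|^2)^{-n/2}$ and $\Psi(r)=r^2/2$, the even lift is exactly $\cN(0,I_n)$. The lifted moves are then the Gaussian samplers studied in \cite{Chen}, in dimension $d+1$.
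\end{remark}

\subsection{Parallel hull move sampler}
A walker in a corner of the support may have almost all of its proposals rejected. To obtain a bound that holds for such targets too, we add a move that can always step inward. Take $\Psi(r)=r$. For each moving walker, draw a fair sign $\epsilon$ and independent Gamma variables $s_j$ with shape $3$ and rate $K$. The \emph{hull move} proposes
\begin{equation}\label{eq:hull}
 \tilde X_i=r_i\hat x_i+\epsilon\sum_{x_j\in S}s_j\hat x_j\, ,
\end{equation}
and accepts $p(\tilde X_i)$ with probability $\min\{1,\exp(r_i-\|\tilde X_i\|_\pi)\}$. In $\bR^d$, the walker moves along the line that joins it to a random point of the convex hull of $S$.

The increment in \eqref{eq:hull} is symmetric, so this is a Metropolis step for $\mu_\pi$. It is also linear in the lifts. By the proof of Proposition \ref{prop:lift}, the hull move is exact, reversible and projectively invariant.

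\subsection{Analysis of high dimensional scaling}
Call a target \emph{projectively convex} if $\pi^{-1/n}:\bR^d\to(0,\infty]$ is convex. By \eqref{eq:gauge}, this is equivalent to convexity of $\|\cdot\|_\pi$, so the class is closed under projective maps. It contains every log-concave target, and in particular the uniform distribution on every convex body. It also contains the Student distributions with $\nu\ge1$ degrees of freedom. The next two results are proved in Appendix \ref{app:tau}.

\begin{theorem}\label{thm:tau}
Let $\pi$ be projectively convex. The hull move sampler with $N=16(d+1)$ walkers satisfies
\[\tau_e(\pi,f)\le Cd^3\qquad\text{for every nonconstant }f\in L^2(\pi)\, .\]
From any absolutely continuous initial distribution on $D_\pi^N$, its law converges to $\pi^N$ in total variation.
\end{theorem}

The bound also holds, with a larger constant, if each iteration uses the hull move with probability $1/2$ and a move from Section \ref{sec:moves} otherwise. Indeed, the proof uses only a lower bound on the Dirichlet form. The following example shows that the new moves can retain the $O(d)$ scaling of random walk methods on a target where the original moves lose it.

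\begin{proposition}\label{prop:cauchy}
Let $\pi$ be a multivariate Cauchy distribution, with any location and any positive definite scale matrix, and let $N=16(d+1)$.
\begin{itemize}[leftmargin=2em]
\item The projective walk move with the even lift, $\Psi(r)=r^2/2$ and $\sigma=n^{-1/2}$ has $\sup_f\tau_e(\pi,f)\le Cd$.
\item The ordinary side and walk moves have $\sup_f\tau_e(\pi,f)=\infty$ for every step size.
\end{itemize}
\end{proposition}

\section{The Obstruction Beyond Projective Maps}\label{sec:rigid}
\subsection{Every other map generates all shears}
A map that is not projective bends some straight line. Magnify a neighborhood of the bend by $\varepsilon^{-1}$ along the line and by $\varepsilon^{-2}$ across it. As $\varepsilon\to0$, the map becomes, up to linear changes of variables, the quadratic shear
\[x\mapsto x+x_1^2e_2\]
that produces the Rosenbrock, or banana, distribution. In formulas for shears, subscripts on $x$ denote coordinates. The magnifications are affine, so they are invisible to an affine invariant sampler. Iterating this observation gives every shear.

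To state this, write $g_q\to g$ if every compact subset of $\bR^d$ lies in the domain of $g_q$ for large $q$, and all derivatives of $g_q$, including order zero, converge to those of $g$ uniformly on it. Let $\overline\Gamma_\phi$ be the set of diffeomorphisms of $\bR^d$ that are limits of elements of $\Gamma_\phi$.

\begin{proposition}\label{prop:shear}
Suppose $\phi$ has a connected domain and is not projective. Then $\overline\Gamma_\phi$ is a group, and it contains $x\mapsto x+u(x_i)e_j$ for all $i\ne j$ and all $u\in C^\infty(\bR)$.
\end{proposition}

\subsection{No algorithm finds a new point}
Compositions of shears can cut space into small cubes and shuffle them, apart from thin gaps. An algorithm that knows where $N$ of the cubes went learns almost nothing about the others. However, elements of $\Gamma_\phi$ only approximate a shuffle, and they may be analytic. Exact derivatives at one point could then reveal the whole map. We show that an arbitrarily small random perturbation of the target prevents this.

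Let $\Omega=(-1,1)^d$. If $\phi$ is a diffeomorphism of $\bR^d$, we also allow $\Omega=\bR^d$. Fix $V\in C^\infty(\bR^d)$ with $\int_\Omega e^{-V}<\infty$, and define
\begin{equation}\label{eq:piG}
 \pi_G=\mathbf 1_\Omega\,e^{G-V}\, ,\qquad G(x)=\sum_\alpha c_\alpha\xi_\alpha\,x^\alpha e^{-|x|^2}\, .
\end{equation}
The sum is over all multi-indices, and the $\xi_\alpha$ are independent standard normal variables. The $c_\alpha>0$ are any constants such that $\sum_\alpha c_\alpha\|x^\alpha e^{-|x|^2}\|_{C^l(\bR^d)}<\infty$ for every $l$. If $V(x)=|x|^2/2$ and the $c_\alpha$ are multiplied by a small constant, then with high probability $\nabla^2(V-G)$ is uniformly close to the identity.

A \emph{query algorithm} receives $N$ points and a random seed, and makes an infinite sequence of queries of a fixed order $k$. Each query point is a Borel function of the input, the seed and all earlier answers. For $\vx\in\Omega^N$ and $j\ge1$, let
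\[E_j(\vx)=\Big\{y\in\Omega:\ |y|<j,\ \min_i|y-x_i|>1/j\Big\}\, .\]
These sets increase to $\Omega\setminus\{x_1,\dots,x_N\}$.

\begin{theorem}\label{thm:hide}
Suppose $\phi$ has a connected domain and is not projective. For every query algorithm there are maps $g_1,g_2,\ldots\in\Gamma_\phi$, defined on $\Omega$, such that the following holds for almost every $G$ and almost every $\vx\in\Omega^N$. When the algorithm is run on the target $g_j\#\pi_G$ with input $g_j(\vx)$,
\[\bP\big[\text{one of the first $j$ queries lies in }g_j(E_j(\vx))\big]\longrightarrow0\qquad\text{as }j\to\infty\, .\]
\end{theorem}
The set that the algorithm fails to hit carries a fraction of the target's mass that tends to one.

\begin{corollary}\label{cor:frozen}
Let $\phi$ be as in Theorem \ref{thm:hide}, and fix a finite sampler.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=2.5em]
\item If the sampler is invariant in law under $\phi$ and the affine maps, then it is frozen on $\pi_G$ for almost every $G$.
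\item If the sampler is exact, then there are $g_j\in\Gamma_\phi$, defined on $\Omega$, such that for almost every $G$, every observable $f$ and every lag $m$,
\[\rho(m;\,g_j\#\pi_G,\,f\circ g_j^{-1})\longrightarrow1\, .\]
\end{enumerate}
\end{corollary}
Proposition \ref{prop:shear}, Theorem \ref{thm:hide} and Corollary \ref{cor:frozen} are proved in Appendix \ref{app:rigid}.

\subsection{Proof of the classification}\label{sec:mainproof}
\begin{proof}[Proof of Theorem \ref{thm:main}]
The hull move and Theorem \ref{thm:tau} show that (i) implies (ii).

Assume (ii). A frozen exact sampler only permutes its walkers at stationarity, so it has $\tau_e=\infty$. This gives (iii). Likewise, $\rho(1;\pi,f)=1$ would make $F$ constant in time, so $\rho(1;\pi,f)<1$. Invariance gives $\rho(1;g\#\pi,f\circ g^{-1})=\rho(1;\pi,f)$ for all admissible $g$, and (iv) follows.

Finally, suppose $\phi$ is not projective. Take $V(x)=|x|^2/2$ and scale the $c_\alpha$ so that $\pi_G$ is log-concave with positive probability. Then Corollary \ref{cor:frozen}(a) excludes (iii), and Corollary \ref{cor:frozen}(b) excludes (iv).
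\end{proof}

\section{Discussions and Conclusions}\label{sec:disc}
Projective invariance is attainable by exact ensemble samplers, and it is the largest invariance that contains affine invariance and allows a finite sampler to move on all log-concave targets. In particular, the loss of diffeomorphism invariance in particle implementations of the Fisher--Rao flow is unavoidable within this model.

The obstruction has three limits. It uses the full affine group: conjugating an affine invariant sampler by a fixed diffeomorphism gives other nonlinear symmetries, at the price of some affine ones. It uses a bounded number of queries: drawing every walker afresh from $\pi$ is invariant in law under all diffeomorphisms. It is also qualitative. The maps $g_j$ may be long compositions, so it leaves room for methods whose cost grows with the complexity of the map they learn.

On the constructive side, we do not claim that the exponent $3$ in Theorem \ref{thm:tau} is optimal, and the theorem gives no rate for the burn-in period. We have not tested the samplers numerically. Models parametrized by ratios, where a change of the reference variable is a projective map, would be a natural first application.

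\appendix
\section{Pseudocode for the Hull Move Sampler}\label{app:code}
Algorithm \ref{alg:hull} describes one iteration in the original coordinates. The density values at the current walkers are stored between iterations.

\begin{algorithm}[ht]
\caption{One iteration of the parallel hull move}\label{alg:hull}
\begin{algorithmic}[1]
\REQUIRE Two groups of $K$ walkers, unnormalized density $\pi$, $n=d+1$
\STATE Select one group by a fair coin, and let $S$ be the other group
\FOR{each $x_i$ in the selected group, independently}
\STATE Draw $r\sim\mathrm{Gamma}(\text{shape }n,\text{ rate }1)$ and a fair sign $\epsilon$
\STATE Draw $s_j\sim\mathrm{Gamma}(\text{shape }3,\text{ rate }K)$ for each $x_j\in S$
\STATE $w\leftarrow r\pi(x_i)^{1/n}+\epsilon\sum_{x_j\in S}s_j\pi(x_j)^{1/n}$
\IF{$w>0$}
\STATE $y\leftarrow w^{-1}\big(r\pi(x_i)^{1/n}x_i+\epsilon\sum_{x_j\in S}s_j\pi(x_j)^{1/n}x_j\big)$
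\STATE If $\pi(y)>0$, replace $x_i$ by $y$ with probability $\min\{1,\exp(r-w\pi(y)^{-1/n})\}$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Proof for the Autocorrelation Bounds}\label{app:tau}
For a reversible kernel $P$, write $\cE_P(u)=\langle u,(I-P)u\rangle$. Its spectral gap is the infimum of $\cE_P(u)/\Var u$ over nonconstant $u$.

\subsection{Reduction to one walker}
The complementary group can be nearly degenerate, so a single walker has no uniform spectral gap. For ensemble averages, an average bound is enough.

\begin{lemma}\label{lem:one}
Consider a parallel sampler in which the moving group is chosen by a fair coin. Let $S$ denote the complementary group, together with any random numbers shared by the moving walkers. Suppose that, given $S$, each moving walker takes an independent step of a $\pi$-reversible kernel $P_S$ with spectral gap $\gamma_S$. Then $\tau_e(\pi,f)\le4\,\bE[1/\gamma_S]$, where the expectation is taken at stationarity.
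\end{lemma}
\begin{proof}
We may assume that the expectation is finite and that $f$ has mean zero. For the ensemble kernel $P$, the spectral theorem gives the standard formula \cite{KV}
\[(\tau_e+1)\Var F=2\sup_{u\in L^2(\pi^N)}\big\{2\langle F,u\rangle-\cE_P(u)\big\}\, .\]
Split $F=F_0+F_1$ according to the groups. The form $\cE_P$ splits into two terms as well. The term for group $0$ is $\frac12\bE[\cE_S(u)]$, where $\cE_S$ is the Dirichlet form of $P_S^{\otimes K}$ in the variables of that group.

Fix $S$. Let $h=(I-P_S)^{-1}f$, with mean zero, and let $H=\frac1N\sum_ih(x_i)$, summed over group $0$. Then $(I-P_S^{\otimes K})H=F_0$. Completing the square gives
\[2\langle F_0,u\rangle-\tfrac12\cE_S(u)\le2\langle F_0,H\rangle=\frac{2K}{N^2}\langle f,h\rangle\le\frac{\Var_\pi f}{N\gamma_S}=\frac{\Var F}{\gamma_S}\, .\]
Average over $S$ and add the same inequality for group $1$.
\end{proof}

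\subsection{Nondegeneracy of the complementary group}
\begin{lemma}\label{lem:slab}
Let $n\ge3$ and $K\ge6n$. Let $Y_1,\dots,Y_K$ be independent copies of a random vector $Y\in\bR^n$ with $\bP[|\theta^TY|\le t]\le8t$ for all unit vectors $\theta$ and all $t>0$. Then the least eigenvalue $\lambda$ of $\frac1K\sum_jY_jY_j^T$ satisfies $\bE[\lambda^{-2}]\le C$.
\end{lemma}
\begin{proof}
Hyperplanes through the origin have probability zero, so any $n$ of the vectors are almost surely linearly independent. Suppose $\lambda\le t^2/2$. Then there are a unit vector $\theta$ and a set $I$ of $\lceil K/2\rceil$ indices such that $|\theta^TY_j|\le t$ for all $j\in I$.

The polytope $\operatorname{conv}\{\pm Y_j:j\in I\}$ therefore has a facet whose hyperplane is at distance at most $t$ from the origin. This hyperplane is determined by $n$ linearly independent points $\pm Y_j$. Its unit normal $\theta'$ satisfies $|\theta'^TY_j|\le t$ for the remaining indices in $I$, of which there are at least $K/3$.

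There are at most $8^K$ choices of $I$, the $n$ indices and their signs. For each choice, condition on the $n$ selected vectors. For $t\le8^{-4}$ this gives
\[\bP[\lambda\le t^2/2]\le8^K(8t)^{K/3}=(8^4t)^{K/3}\le(8^4t)^6\, .\]
Hence $\bP[\lambda\le s]\le Cs^3$ for all $s>0$, which proves the lemma.
\end{proof}

\subsection{An isoperimetric estimate}
We use the KLS inequality \cite{BKL,BK} in the following form. If $\mu$ is a log-concave probability measure on $\bR^n$ with identity covariance, then every measurable partition $A_1,A_2,A_3$ of $\bR^n$ satisfies
\begin{equation}\label{eq:kls}
 \mu(A_3)\ge c\,\operatorname{dist}(A_1,A_2)\min\{\mu(A_1),\mu(A_2)\}\, .
\end{equation}
The earlier bound of Klartag \cite{Klartag} has $c/\sqrt{\log n}$ in place of $c$. Using it would only replace $d^3$ by $d^3\log d$ in our results.

\begin{lemma}\label{lem:noise}
Let $X\sim\mu$, with $\mu$ as above, and let $W$ be independent of $X$. Suppose that the laws of $W$ and $W+v$ are within total variation distance $1/2$ whenever $|v|\le\delta$. Then, for all $u\in L^2(\mu)$,
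\[\bE\big[\Var(u(X)\mid X+W)\big]\ge c\min\{1,\delta^2\}\Var_\mu u\, .\]
\end{lemma}
\begin{proof}
Let $T$ be the kernel that adds $W$ and then draws from the conditional law of $X$ given the sum. It is $\mu$-reversible, and the left side equals $\cE_T(u)$. If $|X-\tilde X|\le\delta$, then $T(X,\cdot)$ and $T(\tilde X,\cdot)$ are within total variation distance $1/2$.

Given a set $A$, let $A_1=\{X\in A:T(X,A^c)<1/4\}$ and $A_2=\{X\in A^c:T(X,A)<1/4\}$, and let $A_3$ be the remainder. Then $\operatorname{dist}(A_1,A_2)\ge\delta$. Put $a=\min\{\mu(A),\mu(A^c)\}$. If $\mu(A_1)\le\mu(A)/2$ or $\mu(A_2)\le\mu(A^c)/2$, the stationary flow from $A$ to $A^c$ is at least $a/8$. Otherwise it is at least $\mu(A_3)/8\ge c\delta a$, by \eqref{eq:kls}. The conductance is thus at least $c\min\{1,\delta\}$. The spectral gap is at least half the square of the conductance \cite{LawS}.
\end{proof}

\subsection{Scaling of the hull move}
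\begin{proof}[Proof of Theorem \ref{thm:tau}]
Here $K=8n$. The function $\|\cdot\|_\pi$ is convex and positively homogeneous, hence subadditive. In particular, the normalized lift $\mu=\mu_\pi$ is log-concave. For the analysis, choose linear coordinates on $\bR^n$ in which $\mu$ has identity covariance.

Fix $S$. Let $f\in L^2(\pi)$, $u=f\circ p$ and $W=\sum_js_j\hat x_j$. The two signs in \eqref{eq:hull} contribute equally, so
\[\cE_{P_S}(f)=\frac12\,\bE\int\big(u(X+W)-u(X)\big)^2\min\{\mu(X),\mu(X+W)\}\,\rd X\, .\]
Since $\|\hat x_j\|_\pi=1$, subadditivity gives $\mu(X+W)\ge e^{-\sum_js_j}\mu(X)$. Weighting by $e^{-\sum_js_j}$ changes the rate of the Gamma variables to $\beta=K+1$ and produces a factor $(K/\beta)^{3K}\ge e^{-3}$. Let $W'=\sum_js_j'\hat x_j$ be built from these new variables, independently of $X\sim\mu$. Then
\begin{equation}\label{eq:tilt}
 \cE_{P_S}(f)\ge c\,\bE\big(u(X+W')-u(X)\big)^2\ge c\,\bE\big[\Var(u(X)\mid X+W')\big]\, .
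\end{equation}

The density of $s_j'$ is continuously differentiable on $\bR$. Its logarithmic derivative $2/s-\beta$ has mean zero and variance $\beta^2$. By the Cauchy--Schwarz inequality, shifting $(s_j')_j$ by a vector $a$ changes its law by at most $\beta|a|/2$ in total variation.

Let $Y_j=n\hat x_j$, and let $\lambda$ be the least eigenvalue of $\frac1K\sum_jY_jY_j^T$. Every $v\in\bR^n$ can be written as $\sum_ja_j\hat x_j$ with $|a|\le n|v|/\sqrt{K\lambda}$. So Lemma \ref{lem:noise} applies to $W'$ with $\delta=\sqrt{K\lambda}/(n\beta)$. Since $\Var_\mu u=\Var_\pi f$, inequality \eqref{eq:tilt} yields
\begin{equation}\label{eq:gap}
 1/\gamma_S\le C\,(1+Kn^2/\lambda)\, .
\end{equation}

For a unit vector $\theta$, the variable $\theta^TX$ is log-concave with variance one, so its density is at most one \cite[Lemma 5.5]{LV}. By \eqref{eq:polar}, $X=r\hat x$ with $r$ independent of $x\sim\pi$ and $\bE r=n$. Therefore
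\[\tfrac12\,\bP\big[|\theta^Tn\hat x|\le t\big]\le\bP\big[|\theta^Tn\hat x|\le t,\ r\le2n\big]\le\bP\big[|\theta^TX|\le2t\big]\le4t\, .\]
Lemma \ref{lem:slab} gives $\bE[1/\lambda]\le C$. Combining \eqref{eq:gap} with Lemma \ref{lem:one} proves $\tau_e\le CKn^2\le Cd^3$.

For convergence, note that each moving walker stays in place with positive probability, because a proposal with $\epsilon=-1$ and small $r_i$ is rejected. Hence the ensemble kernel has no eigenvalue $-1$. For the same reason, a function fixed by the kernel is almost surely unchanged when only one walker takes a $P_S$ step. As $\gamma_S>0$ almost surely, such a function depends on none of the walkers. The spectral theorem now gives convergence from initial densities in $L^2(\pi^N)$. Approximation in $L^1$ gives the general case.
\end{proof}

\subsection{Cauchy targets}
\begin{proof}[Proof of Proposition \ref{prop:cauchy}]
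By affine invariance, take $\pi(x)=(1+|x|^2)^{-n/2}$. Its even lift is $\cN(0,I_n)$.

We use \cite[Theorem 1]{ALPW}. For a potential on $\bR^n$ with Hessian between $\lambda_-I$ and $\lambda_+I$, where $\lambda_->0$, random walk Metropolis with increments $\cN(0,\sigma^2I)$ has spectral gap at least $c\,\sigma^2\lambda_-\exp(-2\lambda_+n\sigma^2)$. Include the radii of the complementary group in $S$, and apply this result in the coordinates $(BB^T)^{-1/2}X$. Then $\lambda_\pm$ are the extreme eigenvalues of $BB^T$. The Dirichlet form of the projected step at $f$ equals that of the lifted step at $f\circ p$. Hence
\[1/\gamma_S\le Cn\,e^{2\lambda_+}/\lambda_-\, .\]
The matrix $KBB^T$ is Wishart with $K-1\ge6n$ degrees of freedom, so Lemma \ref{lem:slab} gives $\bE[\lambda_-^{-2}]\le C$. Also $\bP[\sqrt{\lambda_+}>2+t/\sqrt K]\le e^{-t^2/2}$ for $t>0$, by \cite{DS}. Since $K\ge24$, this gives $\bE[e^{4\lambda_+}]\le C$. The Cauchy--Schwarz inequality and Lemma \ref{lem:one} prove the first claim.

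For the ordinary side and walk moves, the proposed increment $\Delta$ is independent of the moving walker $x$ at stationarity. Let $x'$ be its next position, and let $f_R(x)=\min\{1,(|x|/R-1)_+\}$. Given $S$, the increments of $f_R$ for different walkers are independent and centered. Using this and reversibility,
\[1-\rho(1;\pi,f_R)=\frac{\bE\big(f_R(x')-f_R(x)\big)^2}{4\Var_\pi f_R}\le\frac{\pi(|x|>R)}{2\Var_\pi f_R}\ \bE\min\{1,|\Delta|^2/R^2\}\, .\]
For fixed $d$, both $\pi(|x|>R)$ and $\Var_\pi f_R$ are of order $1/R$ as $R\to\infty$. The right side therefore tends to zero, and \eqref{eq:jensen} proves the second claim.
\end{proof}

\section{Proof for the Obstruction}\label{app:rigid}
\subsection{Maps that bend no line}
The following fact is classical. We include the short proof.

\begin{lemma}\label{lem:bend}
Let $\phi$ be a smooth diffeomorphism on a connected open set $U\subset\bR^d$, $d\ge2$. If $D^2\phi(x)[v,v]$ is a multiple of $D\phi(x)v$ for all $x$ and $v$, then $\phi$ is projective.
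\end{lemma}
\begin{proof}
At each point, the quadratic map $b(v)=(D\phi)^{-1}D^2\phi[v,v]$ satisfies $v_ib_j(v)=v_jb_i(v)$. Thus $v_i$ divides $b_i$, and $b(v)=2(\lambda^Tv)v$ for a smooth vector field $\lambda$. Writing $\phi_i=\partial_i\phi$, we get
\[\partial_i\partial_j\phi=\lambda_i\phi_j+\lambda_j\phi_i\, .\]
Put $a_{ik}=\partial_k\lambda_i-\lambda_i\lambda_k$. One more differentiation gives
\[\partial_k\partial_i\partial_j\phi=a_{ik}\phi_j+a_{jk}\phi_i+2(\lambda_i\lambda_j\phi_k+\lambda_i\lambda_k\phi_j+\lambda_j\lambda_k\phi_i)\, .\]
For $k\ne i$, equality of mixed derivatives yields $2a_{ik}\phi_i=a_{ii}\phi_k+a_{ki}\phi_i$. Hence $a_{ii}=0$ and $a_{ki}=2a_{ik}=4a_{ki}$, so all $a_{ik}$ vanish.

It follows that locally $\lambda=-\nabla\log w$ for a positive function $w$. The two sets of equations then read $D^2w=0$ and $D^2(w\phi)=0$. Thus $\phi$ is locally of the form \eqref{eq:proj}. Two such maps that agree on an open set coincide, so connectedness finishes the proof.
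\end{proof}

\subsection{Generating the shears}
\begin{proof}[Proof of Proposition \ref{prop:shear}]
Our notion of convergence is compatible with composition. It is also compatible with inversion. Indeed, if $g_q\to g$ and $g$ is a diffeomorphism of $\bR^d$, a degree argument shows that the range of $g_q$ eventually contains any given compact set, and the inverse function theorem gives $g_q^{-1}\to g^{-1}$. So $\overline\Gamma_\phi$ is a group. By a diagonal argument, it contains every diffeomorphism of $\bR^d$ that is a limit of its elements.

Write $x=(x_1,x')$. Suppose that $\psi=(\psi_1,\psi')$ belongs to $\Gamma_\phi$ or $\overline\Gamma_\phi$, is defined near $0$, and satisfies
\begin{equation}\label{eq:contact}
 \psi_1(te_1)=t+O(t^2)\, ,\qquad\psi'(te_1)=t^mw+O(t^{m+1})
\end{equation}
for some $m\ge2$ and $0\ne w\in\bR^{d-1}$. Let $A_\varepsilon=\operatorname{diag}(\varepsilon,\varepsilon^m,\dots,\varepsilon^m)$. By Taylor's formula, $A_\varepsilon^{-1}\psi(A_\varepsilon x)$ extends smoothly in $(\varepsilon,x)$ to $\varepsilon=0$, where it equals
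\[(x_1,\ Jx'+x_1^mw)\, ,\qquad J=\partial_{x'}\psi'(0)\, .\]
The matrix $J$ is invertible because $D\psi(0)$ is invertible and block triangular. So this limit belongs to $\overline\Gamma_\phi$. Composing it with linear maps on both sides shows that
\begin{equation}\label{eq:mono}
 \big(x\mapsto x+a\,x_i^me_j\big)\in\overline\Gamma_\phi\qquad\text{for all }a\in\bR,\ i\ne j\, .
\end{equation}

By Lemma \ref{lem:bend}, composing $\phi$ with suitable affine maps gives \eqref{eq:contact} with $m=2$. Thus \eqref{eq:mono} holds for $m\le2$, the cases $m=0,1$ being affine.

Assume that \eqref{eq:mono} holds up to some $m\ge2$. The local inverse of $t\mapsto t+t^2$ is $s\mapsto(\sqrt{1+4s}-1)/2$, and its Taylor coefficients $\kappa_1,\kappa_2,\dots$ are all nonzero. Let $P(s)=\sum_{l=1}^m\kappa_ls^l$. Apply in turn the maps $x+x_1e_2$, $x+x_2^2e_1$ and $x-P(x_1)e_2$, all of which lie in $\overline\Gamma_\phi$. Their composition sends $te_1$ to
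\[\big(t+t^2,\ t-P(t+t^2),\ 0,\dots,0\big)\, ,\qquad t-P(t+t^2)=\kappa_{m+1}t^{m+1}+O(t^{m+2})\, .\]
This is \eqref{eq:contact} with exponent $m+1$. By induction, \eqref{eq:mono} holds for all $m$. Composition gives all polynomial shears, and polynomials are dense in $C^\infty(\bR)$.
\end{proof}

\subsection{Shuffling cells}
Fix a mesh size $h$ such that $1/h$ is an integer. The \emph{cells} are the half-open cubes $h(l+[0,1)^d)$ with $l\in\bZ^d$. A \emph{shuffle} is a bijection $T$ of $\bR^d$ that translates each cell onto a cell.

\begin{lemma}\label{lem:shuffle}
For every shuffle $T$ and every $k$, there are $\psi_q\in\Gamma_\phi$, with ranges containing $\Omega$, such that the following holds at every $z\in\bR^d$. For large $q$, the point $\psi_q(z)$ is defined and lies in the interior of the cell of $Tz$. Moreover, $\psi_q(z)\to Tz$, $D\psi_q(z)\to I$, and the derivatives of $\psi_q$ at $z$ of orders $2,\dots,k+1$ tend to zero.
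\end{lemma}
\begin{proof}
Consider the lattice shears $l\mapsto l+u(l_i)e_j$ of $\bZ^d$, where $i\ne j$ and $u:\bZ\to\bZ$ is arbitrary. They can carry any list of $M$ distinct lattice points to $(e_2,2e_2,\dots,Me_2)$. First add $\sum_{i\ge2}b^{i-1}l_i$ to $l_1$, with $b$ a large integer, which makes the first coordinates distinct. Next use functions of $l_1$ to give all other coordinates their required values. Finally use a function of $l_2$ to make $l_1$ zero. It follows that every injection from a finite subset of $\bZ^d$ into $\bZ^d$ is the restriction of a finite composition of lattice shears.

Let $Z_l=h(l+[0,1-1/q]^d)$. For a lattice shear, choose a smooth function $\tilde u$ that equals $hu(a)$ near $h[a,a+1-1/q]$ for each $a\in\bZ$. Near each $Z_l$, the smooth shear $x+\tilde u(x_i)e_j$ is the translation that the lattice shear prescribes. By Proposition \ref{prop:shear}, some element of $\overline\Gamma_\phi$ therefore coincides, near each $Z_l$ with $|l|\le q$, with the translation that $T$ applies to $Z_l$.

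Follow this map by the translation by $\frac h{2q}(1,\dots,1)$, so that these boxes land in the interiors of their image cells. Choose $\psi_q\in\Gamma_\phi$ within $h/(4q)$ of the result in $C^{k+1}$ on these boxes, and with range containing $\Omega$. For bounded $\Omega$, the last condition holds for all sufficiently good approximations. For $\Omega=\bR^d$ it is automatic. Every $z$ lies in one of these boxes for all large $q$, which proves the lemma.
\end{proof}

\subsection{Hiding the target}
\begin{proof}[Proof of Theorem \ref{thm:hide}]
Let $x_1,\dots,x_N$ be independent with density $\pi_0\propto\mathbf1_\Omega e^{-V}$, and independent of $G$ and the seed. We show that for each $j$ some $g_j$ makes the probability in the theorem, averaged over $(G,\vx)$, at most $2^{-j}$. The conditional probabilities are then summable for almost every $(G,\vx)$, which proves the theorem.

Fix $j$, and choose cells of diameter less than $1/j$. Let $\tilde\Omega=[-1,1)^d$ or $\bR^d$, according to the choice of $\Omega$. This set is a union of cells. By the \emph{jet} of a function at a point we mean the list of its distinct partial derivatives of orders $0,\dots,k$. We may answer every repeated query by $\perp$, since the algorithm can look up the earlier answer.

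\emph{Step 1: a shuffled experiment.} Given a shuffle $T$, run the algorithm with input $w_i=T^{-1}x_i$. Answer a new query $z$ by the jet of $G-V$ at $Tz$ if $Tz\in\tilde\Omega$, and by $\perp$ otherwise. Let $\mathcal H$ be the event that one of the first $j$ queries $z$ satisfies $|Tz|\le j$ and lies in a cell that contains no $w_i$.

Let $b$ be the number of cells that meet the closed ball of radius $j$ about the origin, and let $\cC$ be a large finite set of cells that includes them. Let $T$ permute $\cC$ uniformly at random, independently of everything else, and fix all other cells. Reveal $G$, $\vx$, the seed and $\vw$. At each query, reveal the image of the queried cell. The revealed information determines the next query. Given this information, the permutation is uniform among those that agree with the revealed pairs of cells. A cell of $\cC$ whose image is not yet revealed is thus sent to one of the $b$ cells with conditional probability at most $b/(|\cC|-N-j)$. Cells outside $\cC$ are never sent there. Hence
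\[\bP[\mathcal H]\le\frac{jb}{|\cC|-N-j}\, .\]
Taking $\cC$ large, we obtain a deterministic shuffle $T$ with $\bP[\mathcal H]<2^{-j}$. Fix this $T$.

\emph{Step 2: comparison with the real experiment.} Take $\psi_q$ from Lemma \ref{lem:shuffle}. In the $q$-th real experiment, the input is $w_i=\psi_q^{-1}(x_i)$ and the target is $\psi_q^{-1}\#\pi_G$. This target vanishes outside $\psi_q^{-1}(\Omega)$, and on that set its logarithm is
\begin{equation}\label{eq:logtarget}
 (G-V)\circ\psi_q+\log|\det D\psi_q|\, .
\end{equation}
We claim that the joint law of $\vw$, the seed and the first $j$ answers converges in total variation to its law in the shuffled experiment.

Each $w_i$ has density $(\pi_0\circ\psi_q)|\det D\psi_q|$, which converges almost everywhere to the probability density $\pi_0\circ T$. By Scheff\'e's lemma, the law of $\vw$ converges in total variation. In all the experiments, $\vw$, $G$ and the seed are independent. By dominated convergence, it is therefore enough to prove the claim for fixed $\vw$ and a fixed seed.

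The jets of $G$ at finitely many distinct points form a Gaussian vector whose covariance depends continuously on the points. This covariance is nonsingular. Indeed, every $c_\alpha$ is positive, and a polynomial times $e^{-|x|^2}$ can have any prescribed jets at these points. The jet of \eqref{eq:logtarget} at $z$ is an invertible affine function of the jet of $G$ at $\psi_q(z)$. The coefficients of this function depend continuously on the derivatives of $\psi_q$ at $z$ up to order $k+1$.

Now consider a list of answers $a=(a_1,\dots,a_j)$. It determines the query points $z_1,\dots,z_j$, by rules that are the same in every experiment. As a reference measure for each answer, use Lebesgue measure on jets plus a unit mass at $\perp$. The density $p_q(a)$ of the list is zero unless its $\perp$ entries are exactly those for which $z_t$ is repeated or lies outside $\psi_q^{-1}(\Omega)$. In the remaining case, $p_q(a)$ is the joint Gaussian density of the jets of \eqref{eq:logtarget} at the other points $z_t$, treated as fixed points, evaluated at the corresponding $a_t$. This follows by multiplying the successive conditional Gaussian densities, because each $z_t$ is determined by the earlier answers.

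The density $p(a)$ in the shuffled experiment has the same description. By Lemma \ref{lem:shuffle}, for large $q$ we have $z_t\in\psi_q^{-1}(\Omega)$ if and only if $Tz_t\in\tilde\Omega$. The means and covariances of the jets converge as well. The limiting covariance is nonsingular since $T$ is injective. Thus $p_q(a)\to p(a)$ for every $a$, and Scheff\'e's lemma proves the claim. No continuity of the algorithm was used.

\emph{Step 3: conclusion.} For $g=\psi_q^{-1}$, the event in the theorem is contained in the following event $\mathcal H_q$, which depends only on $(\vw,z_1,\dots,z_j)$: for some $t\le j$, the map $\psi_q$ is defined at $z_t$ and at every $w_i$, and
\[|\psi_q(z_t)|<j\, ,\qquad\min_i|\psi_q(z_t)-\psi_q(w_i)|>1/j\, .\]
Suppose a fixed configuration belongs to $\mathcal H_q$ for infinitely many $q$. Then for some $t$ we have $|Tz_t|\le j$ and $|Tz_t-Tw_i|\ge1/j$ for all $i$. Cells have diameter less than $1/j$, so the configuration belongs to $\mathcal H$. By Step 2 and Fatou's lemma, the probability of $\mathcal H_q$ in the $q$-th real experiment has upper limit at most $\bP[\mathcal H]<2^{-j}$. We take $g_j=\psi_q^{-1}$ with $q$ large.
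\end{proof}

\subsection{Consequences for samplers}
\begin{proof}[Proof of Corollary \ref{cor:frozen}]
Run the sampler indefinitely, and add a query at each walker after each iteration. This is a query algorithm, and the walkers at time $m$ are among its first $m(Q+N)$ queries. Take $g_j$ from Theorem \ref{thm:hide}. Let $\vx^{j}(m)$ be the image under $g_j^{-1}$ of the ensemble at time $m$, for the target $g_j\#\pi_G$ and the initial ensemble $g_j(\vx)$. For almost every $(G,\vx)$, and for all $m$ and $l$,
\begin{equation}\label{eq:stuck}
 \bP\big[\text{some walker of $\vx^j(m)$ lies in }E_l(\vx)\big]\longrightarrow0\qquad\text{as }j\to\infty\, .
\end{equation}

(a) By invariance in law, $\vx^j(m)$ is distributed as the ensemble at time $m$ for the target $\pi_G$, started at $\vx$. The probability in \eqref{eq:stuck} thus does not depend on $j$, so it is zero. Let $l\to\infty$.

(b) Fix $G$ such that \eqref{eq:stuck} holds for almost every $\vx$, and draw $\vx\sim\pi_G^N$. By exactness, both components of $(\vx,\vx^j(m))$ have law $\pi_G^N$, so these pairs are tight. Let $(\vx,\vx')$ be a subsequential limit in law. The event that some $x_i'$ lies in $E_l(\vx)$ is open. By \eqref{eq:stuck} and the portmanteau theorem, it has probability zero. Hence every $x_i'$ belongs to $\{x_1,\dots,x_N\}$. The $x_i'$ are almost surely distinct, so $\vx'$ is a permutation of $\vx$.

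For bounded continuous $f$, it follows that
\[\bE\big(F(\vx^j(m))-F(\vx)\big)^2\longrightarrow0\, .\]
The marginals do not depend on $j$, so this extends by approximation to all $f\in L^2(\pi_G)$. The left side equals $2\big(1-\rho(m;g_j\#\pi_G,f\circ g_j^{-1})\big)\Var F$, which proves (b).
\end{proof}

\end{document}
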